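\documentclass[pre,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Exact spike variability in oscillating populations of quadratic integrate-and-fire neurons with Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infinite populations of quadratic integrate-and-fire neurons obey the same firing rate model whether their disorder is Cauchy white noise or quenched Cauchy heterogeneity. Their cells behave very differently: noisy neurons fire irregularly, while deterministic ones drift, lock to the rhythm or stay silent. Here we show that the two microscopic states are tied by an exact identity. In an asynchronous state, the squared coefficient of variation of the noisy neurons equals the fraction of silent neurons in the heterogeneous population. In a periodic state, their long-window Fano factor is the spike-triggered average of a signed fraction of silent and locked neurons, and it is obtained by running the firing rate model forward and backward in time. We then determine the exact range of this Fano factor, over all continuous periodic drives, given the number $p$ of spikes per cycle and the integral of the mean membrane potential over a cycle. Only a constant drive attains the maximum, and every other drive lowers the Fano factor by less than $p$. During sparse synchronization, two macroscopic averages therefore nearly fix the spike count variability of single cells.
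\end{abstract}

\maketitle

\section{Introduction}

During fast brain rhythms, a single neuron typically skips most cycles and fires at irregular times. Inhibitory networks with noise reproduce this regime, known as sparse synchronization~\cite{BH99,BH08}. Describing it requires both the collective oscillation and a measure of single-cell variability, such as the coefficient of variation (CV) of the interspike intervals (ISI) or the Fano factor of the spike count.

For quadratic integrate-and-fire (QIF) neurons, the collective part of the problem is solvable. Populations with Cauchy heterogeneity obey an exact firing rate model (FRM)~\cite{OA08,LBS13,MPR15}. Building on work on phase oscillators~\cite{Tan20,TP20}, Clusella and Montbri\'o showed that identical neurons with Cauchy white noise obey the same FRM~\cite{CM22}. Pietras, Cestnik and Pikovsky extended this description to arbitrary initial conditions~\cite{PCP23}.

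Less is known about the single-cell part. In Ref.~\cite{CM22} the ISI statistics are measured in simulations, and a recent theory of QIF networks based on Cauchy noise leaves them aside~\cite{TZCL26}. For Gaussian noise and constant input, the CV is known in terms of multiple integrals~\cite{LLB03}. The closest exact results for Cauchy disorder come from Anderson localization. They concern the fluctuations of the logarithm of the wave amplitude in a statistically homogeneous medium~\cite{DLA01,CTT22}, which corresponds here to a constant input.

The simulations of Ref.~\cite{CM22} suggest a question. Strong inhibition silences most of the heterogeneous network, and at the same parameters it makes the noisy network fire almost like a Poisson process. \emph{Is irregular firing in one network an exact measure of suppression in the other, and can it be read from the FRM that they share?}

In this article we answer both parts, for constant and periodic states of infinite populations with infinite threshold and reset. Section~\ref{sec:exact} expresses the spike count variance through solutions of the FRM. Section~\ref{sec:dual} relates it to the silent and locked neurons of the heterogeneous network. Section~\ref{sec:bounds} gives the optimal upper and lower bounds on the Fano factor in terms of the period, the mean firing rate and the mean membrane potential.

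\section{Noisy and heterogeneous populations of QIF neurons}

We measure time in units of the membrane time constant. In the thermodynamic limit, all the neurons of a globally coupled population receive the same deterministic drive $I(t)$. For the inhibitory network of Ref.~\cite{CM22},
\begin{equation}\label{eq:drive}
I(t)=\bar\eta-Js(t),\qquad \tau_s\dot s=-s+r,
\end{equation}
where $r$ is the population firing rate. We take this limit as the starting point, and assume only that $I$ is continuous. We compare two populations under the same drive,
\begin{align}
\dot V&=V^2+I(t)+\xi(t) &&\text{(noisy)},\label{eq:noisy}\\
\dot V&=V^2+I(t)+\eta &&\text{(heterogeneous)}.\label{eq:het}
\end{align}
A neuron spikes when $V$ reaches $+\infty$, and it restarts at $-\infty$. The Cauchy white noise $\xi$ is the derivative of a L\'evy process $L$ with $\E\, e^{ik[L(t)-L(0)]}=e^{-\Gamma|k|t}$, where $\Gamma>0$. The constant $\eta$ varies across neurons with density
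\[
G(\eta)=\frac1\pi\frac{\Gamma}{\eta^2+\Gamma^2}.
\]

Both populations have the same FRM~\cite{MPR15,CM22}. In terms of $z=v+i\pi r$, where $v$ is the principal-value mean of the membrane potential, it reads
\begin{equation}\label{eq:frm}
\dot z=z^2+I(t)+i\Gamma .
\end{equation}
We will also use the \emph{backward} FRM, with the same prescribed drive,
\begin{equation}\label{eq:back}
-\dot{\tilde z}=\tilde z^2+I(t)+i\Gamma .
\end{equation}
Note that $\tilde z$ solves Eq.~\eqref{eq:back} exactly when $-\tilde z$ solves Eq.~\eqref{eq:frm}.

Let $\HH$ be the open upper half-plane, and $\overline\HH$ its closure including $\infty$. Writing $z=B/A$ turns Eq.~\eqref{eq:frm} into a linear system,
\begin{equation}\label{eq:lin}
\dot A=-B,\qquad \dot B=(I+i\Gamma)A,\qquad\text{so that}\qquad \frac{\dd}{\dd t}\im(B\bar A)=\Gamma|A|^2 .
\end{equation}
For a nonzero solution, $A$ does not vanish on any interval, so $\im(B\bar A)$ increases strictly. Hence the flow of Eq.~\eqref{eq:frm} over any positive time is a M\"obius map that sends $\overline\HH$ into a compact subset of $\HH$.

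If $I$ has period $T$, the Schwarz--Pick lemma then gives a unique $T$-periodic solution $z(t)\in\HH$, which attracts $\overline\HH$ uniformly. Likewise, Eq.~\eqref{eq:back} has a unique $T$-periodic solution $\tilde z(t)\in\HH$, which attracts $\overline\HH$ uniformly in backward time. Brackets $\av{\cdot}$ denote averages over a period. An \emph{asynchronous} state is one with constant $I$. In that case $\tilde z=z$ and $z^2=-(I+i\Gamma)$.

Finally, let $n(t_0,t_1)$ be the number of spikes of one noisy neuron in $(t_0,t_1]$. Its Fano factor is
\begin{equation}\label{eq:Fdef}
F=\lim_{t\to\infty}\frac{\Var n(0,t)}{\E\, n(0,t)} .
\end{equation}

\section{Exact spike train statistics}\label{sec:exact}

We first show that Eqs.~(\ref{eq:frm},\ref{eq:back}) give the variance of the spike count in any window. We call a potential \emph{Lorentzian with parameter} $\zeta\in\HH$ if it has a Cauchy law with center $\operatorname{Re}\zeta$ and half-width $\im\zeta$. Initial potentials are always independent of the subsequent noise.

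Part (i) of the following lemma is the Lorentzian reduction of Ref.~\cite{CM22}. Appendix~\ref{app:noise} proves it in the pathwise form needed here, together with part (ii).

\begin{lemma}\label{lem:lor}
(i) If $V(t_0)$ is Lorentzian with parameter $z(t_0)$ and $z$ solves Eq.~\eqref{eq:frm}, then $V(t_1)$ is Lorentzian with parameter $z(t_1)$ for $t_1>t_0$, and $\E\, n(t_0,t_1)=\pi^{-1}\int_{t_0}^{t_1}\im z\,\dd t$.

(ii) For each realization of the noise, $n(t_0,t_1)$ is a nondecreasing, right-continuous function of $V(t_0)\in[-\infty,\infty)$ that varies by at most one. It is bounded by a random variable with finite moments of all orders.
\end{lemma}

\subsection{Firing rate after a spike}

Fix $t_0<t_1$, and let $h(V)$ be the mean of $n(t_0,t_1)$ given $V(t_0)=V$. The value
\[
U(t_0,t_1):=h(-\infty)
\]
is the mean count of a neuron that has just fired. The mean count $\E_\zeta n$ for a Lorentzian initial potential with parameter $\zeta$ is the Poisson integral of the bounded function $h$. Since $z=-\dot A/A$, Lemma~\ref{lem:lor} gives
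\begin{equation}\label{eq:argA}
\E_\zeta n=-\frac1\pi\arg A(t_1),\qquad (A,B)(t_0)=(1,\zeta),
\end{equation}
where the argument is followed continuously in time from zero.

Write $A=A_1+\zeta A_2$, where $A_1$ and $A_2$ correspond to the initial data $(1,0)$ and $(0,1)$. Let $\tilde z_{t_1}$ be the solution of Eq.~\eqref{eq:back} with $\tilde z_{t_1}(t_1)=\infty$. It lies in $\HH$ at all earlier times. The forward solution that starts at $-\tilde z_{t_1}(t_0)$ reaches infinity at $t_1$, and therefore
\begin{equation}\label{eq:factor}
A(t_1)=A_2(t_1)\,[\zeta+\tilde z_{t_1}(t_0)] .
\end{equation}
By continuity in $\zeta$, it follows that $\E_\zeta n$ differs from $-\pi^{-1}\arg[\zeta+\tilde z_{t_1}(t_0)]$ by a constant. Here and below, arguments of points of $\HH$ are taken in $(0,\pi)$.

This expression extends continuously to real $\zeta$. Its boundary values equal $h$ almost everywhere by Fatou's theorem, and everywhere by right-continuity. Letting $V\to-\infty$ identifies the constant:
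\begin{equation}\label{eq:key}
\E_\zeta n(t_0,t_1)=U(t_0,t_1)+1-\frac1\pi\arg[\zeta+\tilde z_{t_1}(t_0)] .
\end{equation}

Equations~(\ref{eq:argA}--\ref{eq:key}) also show that $U$ is continuous in $t_1>t_0$ and equals $-\pi^{-1}\arg A_2(t_1)$ modulo integers. By dominated convergence, $U\to0$ as $t_1\downarrow t_0$. Thus $U$ is the time integral of the conditional rate
\begin{equation}\label{eq:u}
u(t|t_0)=\frac1\pi\im z_{t_0}(t),
\end{equation}
where $z_{t_0}=-\dot A_2/A_2$ is the solution of the FRM with $z_{t_0}(t_0)=\infty$. Equation~\eqref{eq:u} is what the reductions of Refs.~\cite{CM22,PCP23} give in the limit of a population concentrated at the reset.

\subsection{Spike count variance and Fano factor}

Let $V(t_0)$ be Lorentzian, and write $n=n(t_0,t_1)$. The number $n(n-1)/2$ of pairs of spikes is the sum of $n(t,t_1)$ over the spike times $t\in(t_0,t_1]$. Spikes have mean density $r(t)$, so the strong Markov property gives
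\[
\E\, n(n-1)=2\int_{t_0}^{t_1}r(t)\,U(t,t_1)\,\dd t .
\]
On the other hand, $(\E\, n)^2=2\int_{t_0}^{t_1}r(t)\,\E_{z(t)}n(t,t_1)\,\dd t$. We subtract the two identities, use Eq.~\eqref{eq:key} and add $\E\, n$.

\begin{theorem}\label{thm:var}
For any continuous drive and any Lorentzian initial potential,
\begin{equation}\label{eq:var}
\Var n(t_0,t_1)=\int_{t_0}^{t_1}r(t)\left\{\frac2\pi\arg[z(t)+\tilde z_{t_1}(t)]-1\right\}\dd t .
\end{equation}
If the drive is periodic, the limit~\eqref{eq:Fdef} exists for every initial condition. In terms of the periodic solutions $z$ and $\tilde z$,
\begin{equation}\label{eq:F}
F=\frac2\pi\frac{\av{r\theta}}{\av r},\qquad \theta(t):=\arg[z(t)+\tilde z(t)]-\frac\pi2 .
\end{equation}
\end{theorem}

To obtain Eq.~\eqref{eq:F}, start on the periodic solution $z$. The integrand of Eq.~\eqref{eq:var} is bounded, and $\tilde z_{t_1}(t)-\tilde z(t)\to0$ uniformly as $t_1-t\to\infty$. By Lemma~\ref{lem:lor}(ii), any other initial condition changes the mean and the standard deviation of the count by at most one.

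\section{Silent and locked neurons measure the irregularity of noisy neurons}\label{sec:dual}

\subsection{Asynchronous states}

For constant $I$ the spike train is a renewal process. Let $X$ denote an ISI. The fixed point $z$ has $v=-\Gamma/(2\pi r)<0$, and the solution that starts at infinity at time zero is
\[
z_0(t)=z-\frac{c}{e^{ct}-1},\qquad c=-2z .
\]
For $k>0$, the renewal equation reads $(1-\E\, e^{-kX})^{-1}=1+\int_0^\infty e^{-kt}u(t|0)\,\dd t$. Adding the real function $1/t$ to $z_0$ does not alter Eq.~\eqref{eq:u}. We can then use Binet's integral for the digamma function $\psi$~\cite{DLMF}, in the form
\[
\int_0^\infty e^{-kt}\left(\frac1t-\frac{c}{e^{ct}-1}\right)\dd t=\psi\!\left(1+\frac kc\right)-\log\frac kc,\qquad \operatorname{Re}c>0 .
\]
Since $\arg c=\arg z-\pi$, we obtain the Laplace transform of the ISI distribution,
\begin{equation}\label{eq:isi}
\frac1{1-\E\, e^{-kX}}=\frac rk+\frac{\arg z}{\pi}+\frac1\pi\im\psi\!\left(1-\frac{k}{2z}\right).
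\end{equation}

Equation~\eqref{eq:isi} shows that $\E\, e^{-kX}$ extends analytically across $k=0$, so $X$ has finite moments. The left side expands as $1/(k\,\E X)+(1+\mathrm{CV}^2)/2+O(k)$, and the last term on the right is $O(k)$. Hence $\mathrm{CV}^2=2\pi^{-1}\arg z-1=\pi^{-1}\arg(I+i\Gamma)$. This is also the probability that $I+\eta<0$, which is the condition for neuron~\eqref{eq:het} to have a stable resting state.

\begin{theorem}\label{thm:cv}
In an asynchronous state, the squared CV of the noisy neurons equals the fraction of silent neurons in the heterogeneous population:
\begin{equation}\label{eq:cv}
\mathrm{CV}^2=F=\int_{-\infty}^{-I}G(\eta)\,\dd\eta=\frac2\pi\arctan\frac{-v}{\pi r}.
\end{equation}
\end{theorem}

For example, Ref.~\cite{CM22} reports Hopf bifurcations at $(J,\Gamma)\simeq(100,9.11)$ and $(400,3.75)$ for $\bar\eta=100$. Evaluating Eq.~\eqref{eq:cv} at the corresponding fixed points gives $\mathrm{CV}^2\simeq0.31$ and $0.78$. In the heterogeneous network, the same two rhythms are born with $31\%$ and $78\%$ of the neurons silent.

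\subsection{Oscillatory states}

Under a periodic drive, the period map of a deterministic neuron~\eqref{eq:het} is a real M\"obius map. If it is elliptic, the neuron \emph{drifts} with respect to the rhythm. If it is hyperbolic, the neuron has a stable periodic orbit $V_s(t;\eta)$ and an unstable one $V_u(t;\eta)$. It is then \emph{silent} if $V_s$ contains no spike, and \emph{locked} otherwise. Define
\[
\sigma(t,\eta)=\begin{cases}\sgn[V_u(t;\eta)-V_s(t;\eta)]&\text{for silent and locked neurons},\\ 0&\text{for drifting neurons}.\end{cases}
\]

The two orbits never meet, so their order changes only when one of them passes through infinity. For a silent neuron neither does, and stability requires $\av{V_s}<0<\av{V_u}$. Thus $\sigma=1$ at all times. A locked neuron has $\sigma=-1$ from each reset of $V_u$ until its own next spike, and $\sigma=1$ during the rest of the cycle.

Now replace $i\Gamma$ in Eqs.~(\ref{eq:frm},\ref{eq:back}) by an arbitrary $\eta\in\HH$, and fix $t$. The points $z(t;\eta)$ and $-\tilde z(t;\eta)$ are the attracting and repelling fixed points of the period map from $t$ to $t+T$. The matrix of this map is entire in $\eta$. Hence $z+\tilde z$ is holomorphic with values in $\HH$, and $\theta(t;\eta)$ is a bounded harmonic function of $\eta$.

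To find its boundary values, discard the real $\eta$ for which the matrix has trace $\pm2$ or the map fixes infinity. These values form a discrete set, because they are zeros of entire functions that do not vanish in $\HH$. Near any other real $\eta$, the fixed points and their multipliers are finite and continuous, and there are two cases.

For a drifting neuron the fixed points are complex conjugates. Then $z+\tilde z$ tends to a positive multiple of $i$, and $\theta\to0$. For a silent or locked neuron, $z+\tilde z\to V_s-V_u$ from within $\HH$. In both cases $\theta\to\pi\sigma/2$. The Poisson kernel of the point $i\Gamma$ is $G$, which gives the following identity.

\begin{theorem}\label{thm:dual}
For any continuous periodic drive, the signed fraction $\Sigma(t)=\int G(\eta)\sigma(t,\eta)\,\dd\eta$ of the heterogeneous population equals $2\theta(t)/\pi$. The Fano factor of the noisy neurons is its spike-triggered average,
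\begin{equation}\label{eq:dual}
F=\frac{\av{r\,\Sigma}}{\av r}.
\end{equation}
\end{theorem}

Thus $F$ is the silent fraction plus a correction due to the locked neurons, while drifting neurons contribute nothing. The boundary argument is familiar from spectral theory: $1/2-\theta/\pi$ is the harmonic extension of the xi function of Gesztesy and Simon~\cite{GS96} for the Hill operator $-\dd^2/\dd t^2-I(t)$. Theorem~\ref{thm:var} is what connects this function to spike variability.

\section{Macroscopic averages confine the Fano factor}\label{sec:bounds}

Equation~\eqref{eq:F} involves the whole waveform of the rhythm. We now ask how much can be said from the two numbers
\begin{equation}
p=\av r\,T,\qquad \ell=-\av v\,T .
\end{equation}
The first is the number of spikes per neuron and cycle, used in Ref.~\cite{CM22} to identify sparse synchronization. The second is positive, because averaging $\dot r/r=\Gamma/(\pi r)+2v$ gives
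\begin{equation}\label{eq:meanv}
-\av v=\frac{\Gamma}{2\pi}\av{1/r}.
\end{equation}

\subsection{Reduction to a linear differential inequality}

Write $z+\tilde z=2i\kappa e^{i\theta}$, with $\kappa>0$ and $|\theta|<\pi/2$. Equations~(\ref{eq:frm},\ref{eq:back}) are together equivalent to
\begin{equation}\label{eq:sumdiff}
z-\tilde z=\frac{\dot\kappa}{\kappa}+i\dot\theta,\qquad
\frac{\dd}{\dd t}(z-\tilde z)=\frac12(z-\tilde z)^2-2\kappa^2e^{2i\theta}+2(I+i\Gamma).
\end{equation}
The first relation shows that $\kappa$ and $\theta$ are twice continuously differentiable. The imaginary part of the second does not contain the drive:
\[
\ddot\theta-\frac{\dot\kappa}{\kappa}\dot\theta+2\kappa^2\sin2\theta=2\Gamma .
\]
Introduce a new time $\beta$ by $\dot\beta=2\kappa\cos\theta$, and let $y=\sin\theta$. With primes for derivatives in $\beta$, we find $y'=\dot\theta/(2\kappa)$ and
\begin{equation}\label{eq:y}
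y''+y=\frac{\Gamma}{2\kappa^2\cos\theta}>0 .
\end{equation}
Moreover, $\pi r=\kappa\cos\theta+\dot\theta/2$ and $v=-\kappa\sin\theta+\dot\kappa/(2\kappa)$. Total derivatives integrate to zero over a cycle. Therefore $y$ has period $2\pi p$, and
\begin{equation}\label{eq:func}
2\ell=\int_0^{2\pi p}\frac{y}{\sqrt{1-y^2}}\,\dd\beta,\qquad
\pi^2pF=\int_0^{2\pi p}\arcsin y\,\dd\beta .
\end{equation}

Call a $C^2$ function of period $2\pi p$ \emph{admissible} if $|y|<1$ and $y''+y>0$. For any given $\Gamma$, every smooth admissible function comes from a smooth periodic drive. Indeed, set $\theta=\arcsin y$, define $\kappa$ by Eq.~\eqref{eq:y}, and recover $t$ from $\dot\beta=2\kappa\cos\theta$. The first relation in Eq.~\eqref{eq:sumdiff}, with $z+\tilde z=2i\kappa e^{i\theta}$, defines $z$ and $\tilde z$. The second defines a real drive $I$. Both periodic solutions have positive mean imaginary part, so they visit $\HH$ and hence stay there.

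\subsection{Exact range of the Fano factor}

It remains to find the range of the second integral in Eq.~\eqref{eq:func} when the first is fixed. Appendix~\ref{app:bounds} solves this extremal problem. Let $d\in[0,1/2]$ be the distance from $p$ to the nearest integer, and define
\begin{equation}\label{eq:Fpm}
F_+=\frac2\pi\arctan\frac{\ell}{\pi p},\qquad
F_-=\frac{2}{\pi^2p}\int_0^{\pi d}\arcsin(q\cos\beta)\,\dd\beta,\qquad
q=\frac{\sinh\ell}{\sqrt{\sinh^2\ell+\sin^2\pi p}} .
\end{equation}

\begin{theorem}\label{thm:range}
For every $\Gamma>0$ and every continuous drive of period $T$,
\begin{equation}\label{eq:range}
F_-<F\le F_+ ,
\end{equation}
and $F=F_+$ if and only if the drive is constant. Conversely, given $\Gamma,p,\ell>0$, every value in $(F_-,F_+]$ is attained by a smooth drive of some period $T$ with these $p$ and $\ell$. In addition, $F_+-F_-\le p$, so that
\begin{equation}\label{eq:sparse}
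0\le\frac2\pi\arctan\frac{-\av v}{\pi\av r}-F<p .
\end{equation}
\end{theorem}

The upper bound is the asynchronous formula~\eqref{eq:cv} evaluated at the time averages. At a given mean rate and mean potential, every nonconstant periodic drive therefore makes the spike count more regular, whatever its amplitude or shape.

The lower bound limits this gain in regularity. It vanishes only at integer $p$, the values compatible with locking. As $\ell\to\infty$ we have $q\to1$ and $F_-\to d(1-d)/p$. For $p<1$ this limit is $1-p$, the Fano factor of a cell that fires in each cycle independently with probability $p$. Since $F_+\to1$ in the same limit, the error $p$ in Eq.~\eqref{eq:sparse} cannot be reduced for $p<1$.

For sparse rhythms the allowed interval is narrow. With $p=1/4$ and $\ell=2$, Eq.~\eqref{eq:Fpm} gives $F_-\simeq0.71$ and $F_+\simeq0.76$. Equation~\eqref{eq:sparse} also tells when sparse firing has Poisson-like count variability. Along any family of periodic states with $p\to0$, we have $F\to1$ if and only if $-\av v/\av r\to\infty$, so a small $p$ alone is not enough. A criterion that does not involve the potential follows from Eq.~\eqref{eq:meanv} and $\av{1/r}\ge1/\av r$:
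\begin{equation}
F>\frac2\pi\arctan\frac{\Gamma}{2\pi^2\av r^2}-p .
\end{equation}

\section{Conclusions}

The equivalence between Cauchy noise and Cauchy heterogeneity found in Ref.~\cite{CM22} has a counterpart at the level of single cells. The spike count variability of the noisy network equals the silent fraction of the heterogeneous one, corrected during oscillations by a signed contribution of the locked neurons. It can be computed with one additional complex differential equation, and Theorem~\ref{thm:range} gives everything that $p$ and $\ell$ imply about it.

The constant-drive calculation has close relatives. Deych, Lisyansky and Altshuler used the Cauchy form of conditional distributions to compute the variance of the Lyapunov exponent in the Lloyd model~\cite{DLA01}. Comtet, Texier and Tourigny obtained the first four cumulants of the logarithmic amplitude for Cauchy white noise~\cite{CTT22}. Their variance corresponds to $\pi^2r\,\mathrm{CV}^2$ in our notation, so the arctangent in Eq.~\eqref{eq:cv} is the analogue of their formula for the number of nodes. To our knowledge, the identity with the silent fraction, the variance formula for time-dependent drives and the exact range of $F$ are new.

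The results have some restrictions. The limit of infinitely many neurons is taken before the limit of long windows, so finite-size fluctuations of the rhythm are excluded. In oscillatory states the spike train is not a renewal process, and $F$ need not equal the squared CV measured in Ref.~\cite{CM22}. The bounds are optimal over all periodic drives, and the self-generated drives of Eq.~\eqref{eq:drive} may fill only part of the interval. When noise and heterogeneity coexist, the theorems apply to each neuron separately, with drive $I+\eta$ and its own $p$ and $\ell$.

\appendix

\section{Spike counts under Cauchy white noise}\label{app:noise}

Here we construct the solution of Eq.~\eqref{eq:noisy} and prove Lemma~\ref{lem:lor}. Take $L$ right-continuous with $L(t_0)=0$, and put $V=L+\tan\chi$. Then
\begin{equation}\label{eq:chi}
\dot\chi=(\sin\chi+L\cos\chi)^2+I\cos^2\chi,\qquad \chi(t_0)\in[-\pi/2,\pi/2).
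\end{equation}
For each realization, this is an ordinary differential equation with locally bounded coefficients. Its right side is close to one when $\cos\chi$ is small, so the levels $\pi/2+\pi\mathbb Z$ are crossed only upward. These crossings are the spikes, and
\[
n(t_0,t_1)=\lfloor\chi(t_1)/\pi+1/2\rfloor .
\]
Adding a constant to $L$ and subtracting it from $\tan\chi$ changes neither $V$ nor the spikes. The construction can therefore be restarted at any stopping time, and $V$ inherits the strong Markov property of $L$.

The flow of Eq.~\eqref{eq:chi} is continuous and increasing in $\chi(t_0)$, and commutes with shifts by $\pi$. This proves the first statement of part (ii).

For the moment bound, cut $[t_0,t_1]$ each time $L$ has moved by more than one from its value at the previous cut. The waiting times are independent, identically distributed and positive, so the number $K$ of pieces has finite moments of all orders. On each piece we subtract from $L$ its initial value, which makes $|\dot\chi|\le2+\max|I|$. Hence
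\begin{equation}\label{eq:dom}
n(t_0,t_1)\le K+(2+\max|I|)(t_1-t_0)/\pi .
\end{equation}

To prove part (i), replace $L$ by the step function $L_\epsilon$ that samples it on a grid of spacing $\epsilon$. The neuron then receives independent Cauchy kicks of half-width $\Gamma\epsilon$. The bound~\eqref{eq:dom} still holds, as one sees by moving each cut to the next grid point.

Between kicks the flow is a real M\"obius map. By conformal invariance of the Poisson kernel, it maps a Lorentzian law to a Lorentzian law, whose parameter obeys $\dot z_\epsilon=z_\epsilon^2+I$. The probability flux through infinity is $\im z_\epsilon/\pi$. Each kick adds $i\Gamma\epsilon$ to $z_\epsilon$ and produces no spike. Thus part (i) holds for the kicked neuron, with $z_\epsilon$ in place of $z$.

As $\epsilon\to0$, $L_\epsilon\to L$ boundedly and almost everywhere on $[t_0,t_1]$. Gronwall's inequality gives $\chi_\epsilon\to\chi$, and likewise $z_\epsilon\to z$, uniformly. Since $L$ is almost surely continuous at $t_1$, the potential $V(t_1)$ is Lorentzian with parameter $z(t_1)$. In particular, $t_1$ is almost surely not a spike time, so the counts converge almost surely. Their means converge by Eq.~\eqref{eq:dom}. \qed

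\section{Proof of the bounds on the Fano factor}\label{app:bounds}

Let $y$ be admissible and $f=y''+y>0$. We regard $\beta$ as a point on a circle of length $2\pi p$. For $0<a<1$ define
\[
m(a)=|\{y>a\}|-|\{y<-a\}|,\qquad \dd\mu(a)=(1-a^2)^{-3/2}\,\dd a,
\]
where $|\cdot|$ is the length of a set. For an odd $C^1$ function $g$, Fubini's theorem gives $\oint g(y)\,\dd\beta=\int_0^1g'(a)m(a)\,\dd a$. Thus Eq.~\eqref{eq:func} becomes
\begin{equation}\label{eq:mfunc}
2\ell=\int_0^1m\,\dd\mu,\qquad \pi^2pF=\int_0^1(1-a^2)\,m\,\dd\mu .
\end{equation}

\subsection{A positive representation of $m$}

Write $y-iy'=\rho e^{i\varphi}$. Then $(\rho^2)'=2y'f$ and, where $\rho>0$,
\begin{equation}\label{eq:polar}
\rho'=-f\sin\varphi,\qquad 1-\varphi'=\frac f\rho\cos\varphi .
\end{equation}
At a critical point of $\rho^2$ we have $y'=0$ and $\rho=|y|$. In particular, $\max\rho=\max|y|<1$.

Call $a$ \emph{regular} if $\pm a$ are regular values of $y$. Almost every $a$ is regular by Sard's theorem. For such $a$, the sets $\{|y|=a\}$ and $\{\rho=a\}$ are finite. On $\{\rho>a\}$ define
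\[
\alpha_a=\arccos(a/\rho),\qquad e_a=\max\{|1-\varphi'|,\,|\alpha_a'|\},
\]
and set both functions to zero elsewhere. The next identity is in the spirit of Crofton's formula of integral geometry~\cite{San76}.

\begin{lemma}\label{lem:crofton}
For regular $a$, $m(a)=\oint e_a\,\dd\beta$. In particular, $m(a)>0$ for regular $a<\max\rho$, and $m(a)=0$ for $a>\max\rho$.
\end{lemma}

\begin{proof}
On $\{\rho>a\}$ we have
\begin{equation}\label{eq:alphap}
\alpha_a'=\frac{\rho'}{\rho}\cot\alpha_a=-\frac f\rho\sin\varphi\cot\alpha_a .
\end{equation}
Comparison with Eq.~\eqref{eq:polar} shows that $e_a>0$ there. It also shows that $|1-\varphi'|>|\alpha_a'|$ exactly when $|\cos\varphi|>\cos\alpha_a$, that is, when $|y|>a$.

Let $\Psi$ be $\arcsin(\sin\varphi)$ clipped to the interval $[-\alpha_a,\alpha_a]$, with $\Psi=0$ where $\rho\le a$. This function is continuous on the circle and $C^1$ outside a finite set. Where $|y|>a$,
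\[
\sgn y-\Psi'=(1-\varphi')\sgn y=|1-\varphi'| .
\]
Where $|y|<a<\rho$,
\[
-\Psi'=-\alpha_a'\,\sgn(\sin\varphi)=|\alpha_a'| .
\]
Hence $\mathbf 1_{y>a}-\mathbf 1_{y<-a}-\Psi'=e_a$ outside a finite set. In particular $\Psi'$ is bounded above, so it is integrable, with $\oint\Psi'\,\dd\beta=0$. Integration over the circle proves the lemma.
\end{proof}

\subsection{Upper bound}

Lemma~\ref{lem:crofton} and the definition of $m$ give $0\le m\le2\pi p$ almost everywhere. Let $a_0=\sin(\pi F_+/2)$ and $m_+=2\pi p\,\mathbf 1_{a<a_0}$. This is the function $m$ of the constant $y=a_0$, and it satisfies Eq.~\eqref{eq:mfunc} with the values $\ell$ and $F_+$. Therefore
\[
\pi^2p\,(F-F_+)=\int_0^1(a_0^2-a^2)(m-m_+)\,\dd\mu\le0,
\]
because the integrand is nonpositive.

Equality requires $m=m_+$ almost everywhere. The levels below $a_0$ then force $y\ge a_0$, and those above force $y\le a_0$. If $y$ is constant, so is $\kappa$ by Eq.~\eqref{eq:y}, and so is $I$ by Eq.~\eqref{eq:sumdiff}. Conversely, a constant drive gives $F=F_+$ by Theorem~\ref{thm:cv}.

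\subsection{Lower bound}

If $p$ is an integer, then $F_-=0$, while $F>0$ by Lemma~\ref{lem:crofton}. Assume now that $d>0$, so that $q<1$. Define
\[
m_-(a)=\min\{2\pi d,\ 2\arccos(a/q)\}\quad\text{for }a<q,\qquad m_-(a)=0\quad\text{for }a\ge q .
\]
This is the length of the set $\{|\beta|\le\pi d:\ q\cos\beta>a\}$. By Eq.~\eqref{eq:Fpm},
\begin{equation}\label{eq:mminus}
\int_0^1m_-\,\dd\mu=2\operatorname{arsinh}\frac{q\sin\pi d}{\sqrt{1-q^2}}=2\ell,\qquad
\int_0^1(1-a^2)\,m_-\,\dd\mu=\pi^2pF_- .
\end{equation}
The main step is to show that the value of $m$ at one level controls its integral over all higher levels.

\begin{lemma}\label{lem:tail}
If $b$ is regular and $m(b)<m_-(b)$, then $\int_b^1m\,\dd\mu\le\int_b^1m_-\,\dd\mu$.
\end{lemma}

\begin{proof}
Put $W=m(b)$. By hypothesis, $b<q$, $W<2\pi d$ and $Q:=b/\cos(W/2)<q$.

Suppose that $\rho>b$ everywhere. Then $\varphi$ changes by a multiple of $2\pi$ over a period, and Lemma~\ref{lem:crofton} gives $W\ge|\oint(1-\varphi')\,\dd\beta|\ge2\pi d$, a contradiction. We may therefore choose the origin of $\beta$ so that $\alpha_b(0)=\alpha_b(2\pi p)=0$. Let $w(\beta)=\int_0^\beta e_b$. Since $|\alpha_b'|\le e_b$,
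\begin{equation}\label{eq:tent}
\alpha_b\le\min\{w,\,W-w\}.
\end{equation}

For $b<a<\rho$, Eq.~\eqref{eq:alphap} gives $\alpha_a'=\alpha_b'\tan\alpha_b/\tan\alpha_a$, and the ratio of tangents exceeds one. Thus $e_a\le e_b\tan\alpha_b/\tan\alpha_a$. Integration over $a$ gives
\begin{equation}\label{eq:eS}
\int_b^1e_a\,\dd\mu(a)\le e_b\,S(\alpha_b),
\end{equation}
where, for $0\le\alpha<\arccos b$ and with $R=b/\cos\alpha$,
\[
S(\alpha):=\int_b^R\frac{a\tan\alpha}{\sqrt{R^2-a^2}}\,\dd\mu(a)=\frac{R^2-b^2}{b\,(1-R^2)\sqrt{1-b^2}} .
\]
The integral is evaluated by taking $\sqrt{R^2-a^2}$ as the variable. The result shows that $S$ is increasing.

We integrate Eq.~\eqref{eq:eS} over $\beta$, and use Lemma~\ref{lem:crofton}, Eq.~\eqref{eq:tent} and $\dd w=e_b\,\dd\beta$:
\[
\int_b^1m\,\dd\mu\le\int_0^WS(\min\{w,W-w\})\,\dd w=2\int_0^{W/2}S(\alpha)\,\dd\alpha=\int_b^Q2\arccos(a/Q)\,\dd\mu(a).
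\]
The last equality follows from Tonelli's theorem, because the integrand that defines $S$ is $\partial_\alpha\arccos(a/R)$. For $b<a<Q$, the quantity $2\arccos(a/Q)$ is at most $W<2\pi d$, and also at most $2\arccos(a/q)$. It is therefore at most $m_-(a)$.
\end{proof}

Let $\Lambda(b)=\int_b^1(m-m_-)\,\dd\mu$. This function is absolutely continuous, since $m$ and $m_-$ are bounded and vanish near $a=1$. Equations~(\ref{eq:mfunc},\ref{eq:mminus}) give $\Lambda(0)=0$. By Lemma~\ref{lem:tail}, $\Lambda'\le0$ almost everywhere on the set where $\Lambda>0$. Hence $\Lambda\le0$ on $[0,1]$, and
\[
\pi^2p\,(F-F_-)=-\int_0^1a^2(m-m_-)\,\dd\mu=-\int_0^12b\,\Lambda(b)\,\dd b\ge0 .
\]

Suppose that equality holds. Then $m=m_-$ almost everywhere, so $\max\rho=q$. Choose a regular $b\in(q\cos\pi d,q)$ with $m(b)=2\arccos(b/q)<2\pi d$. As in the proof of Lemma~\ref{lem:tail}, $\alpha_b$ vanishes somewhere. It also reaches $\arccos(b/q)$, so $\oint|\alpha_b'|\,\dd\beta\ge m(b)$. But near a maximum of $\rho$ we have $|y|>b$, and hence $e_b>|\alpha_b'|$. This contradicts Lemma~\ref{lem:crofton}. Therefore $F>F_-$.

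\subsection{All intermediate values occur}

By Sec.~\ref{sec:bounds}, it suffices to construct smooth admissible functions. The constant $y=a_0$ gives $F_+$.

If $p$ is an integer, take $y=c\cos\beta+\delta$ with $0\le c<1$ and $0<\delta<1-c$. The first integral in Eq.~\eqref{eq:func} increases strictly with $\delta$, from zero to infinity. It therefore equals $2\ell$ at a unique $\delta(c)$, which is continuous in $c$. At $c=0$ we have $F=F_+$. As $c\to1$, $y\to\cos\beta$ uniformly and $F\to0=F_-$.

Otherwise, let $p_0\in(0,1)$ be the fractional part of $p$. Define
\[
y_0(\beta)=q\cos\beta\quad\text{on }[-\pi p_0,\ 2\pi p-\pi p_0],
\]
and extend it periodically. This function is continuous, and $y_0''+y_0$ is a point mass of weight $2q\sin\pi p_0>0$ on the circle. The integral of any odd function of $y_0$ reduces to its integral over $[-\pi d,\pi d]$. Thus $y_0$ gives the values $\ell$ and $F_-$ in Eq.~\eqref{eq:func}.

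Let $y_\epsilon$ be the convolution of $y_0$ with the heat kernel of the circle at time $\epsilon>0$. It is smooth and admissible. It converges uniformly to $y_0$ as $\epsilon\to0$, and to a positive constant as $\epsilon\to\infty$. We restore the value of $\ell$ by rescaling. For $c\,y_\epsilon$, the first integral in Eq.~\eqref{eq:func} is
\[
\int_0^{\max|y_\epsilon|} c\,(1-c^2a^2)^{-3/2}\,m(a)\,\dd a,
\]
with $m$ computed from $y_\epsilon$. It increases strictly with $c$, also for the two limiting functions.

For $\epsilon>0$, Eq.~\eqref{eq:polar} shows that $\rho$ increases just after any negative minimum of $y_\epsilon$. Hence $-\min y_\epsilon<\max y_\epsilon$. As $c\uparrow1/\max y_\epsilon$, the negative part of the integrand in Eq.~\eqref{eq:func} stays bounded, while the integral diverges at the smooth maximum.

There is thus a unique $c_\epsilon$ that gives the prescribed $\ell$. By strict monotonicity, $c_\epsilon y_\epsilon$ depends continuously on $\epsilon$, and it tends to $y_0$ and to $a_0$ in the two limits. Its Fano factor therefore takes every value in $(F_-,F_+)$.

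\subsection{Width of the interval}

For $p\ge1$, the inequality $F_+-F_-\le p$ follows from $F_+<1$. For $p<1$, consider $\theta_0(\beta)=\arcsin(q\cos\beta)$ on $[-\pi p,\pi p]$. Its mean is $\pi F_-/2$. The mean of $\tan\theta_0$ is $\ell/(\pi p)=\tan(\pi F_+/2)$, so $\pi F_+/2\le\theta_0(0)$. Since $|\theta_0'|\le1$, the mean of $\theta_0$ is at least $\theta_0(0)-\pi p/2$. Hence $F_+-F_-\le p$, which completes the proof of Theorem~\ref{thm:range}. \qed

\end{document}
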